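# How much regularization does the modified Dai-Yuan algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Dai-Yuan projection algorithm for convex constrained monotone equations shifts its secant vector by a term with a fixed weight $\gamma>0$, which keeps the search directions bounded. In this paper, $\gamma$ is replaced by a sequence $\gamma_k\ge0$, and the sequences that guarantee global convergence are determined exactly for three classes of solvable Lipschitz problems. For monotone mappings and positive nonincreasing weights, the condition is $\sum\gamma_k^2=\infty$; a criterion for arbitrary positive weights is also given. For strictly monotone mappings, the condition is $\sum\gamma_k=\infty$. For cocoercive mappings, no condition is needed, provided the method restarts when its denominator is zero. In particular, the shift can be deleted in $\ell_1$ sparse signal recovery when the sensing matrix has norm at most one.

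**Keywords:** Dai-Yuan method; hyperplane projection; monotone equations; cocoercivity; global convergence; sparse signals

**Mathematics Subject Classification:** 65K10, 65H10, 47H05

## 1. Introduction

A sparse solution of an underdetermined system $\mathcal Ax=b$ is commonly sought through the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|\mathcal Ax-b\|^2+\tau\|x\|_1,\qquad\tau>0. \tag{1.1}$$

Writing $x=z'-z''$ with $z=(z',z'')\ge0$ turns (1.1) into a convex quadratic program [2]. Its minimizers are the solutions of the following equation [3]:

$$\min\{z,Bz+\Omega\}=0,\qquad z\in\mathbb R^{2n}_+, \tag{1.2}$$

where, with $\mathbf 1$ the vector of ones,

$$B=\begin{pmatrix}\mathcal A^T\mathcal A&-\mathcal A^T\mathcal A\\-\mathcal A^T\mathcal A&\mathcal A^T\mathcal A\end{pmatrix},\qquad \Omega=\tau\mathbf 1+\begin{pmatrix}-\mathcal A^Tb\\ \mathcal A^Tb\end{pmatrix}.$$

This reformulation motivates much of the work on the problem

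$$F(x)=0,\qquad x\in C, \tag{1.3}$$

where $C\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. The mapping is *strictly monotone* if this inequality is strict for $x\ne y$. It is *cocoercive* if, for some $L>0$,

$$(F(x)-F(y))^T(x-y)\ge L^{-1}\|F(x)-F(y)\|^2,\qquad\forall x,y. \tag{1.4}$$

Large instances of (1.3) are often solved by combining the hyperplane projection of Solodov and Svaiter [5] with a conjugate gradient (CG) direction. For minimizing a smooth function with gradients $g_k$, Dai and Yuan (DY) [4] proposed

$$d_{k+1}=-g_{k+1}+\beta_k^{DY}d_k,\qquad\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}.$$

Their convergence proof uses an objective function and Wolfe steps, and neither is available for (1.3). Liu and Li [6] and Liu and Feng [7] therefore worked with modified DY formulas. Recently, Ahmed et al. [1] added a vector of length $\gamma\|F(x_{k+1})\|$ to the secant vector and proved convergence for every fixed $\gamma>0$. Related shifts go back to Li and Fukushima [8] and to Zhang and Zhou [9].

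Such safeguards serve to bound the directions. A bound $\|d_k\|\le c\|F(x_k)\|$ is a hypothesis of the general framework of Jin et al. [10], and bounded directions also underlie the recent analysis of Hamiss et al. [11]. Less is known without a safeguard. Iiduka [12] proved convergence of the unmodified DY formula for $F=I-T$ with $T$ nonexpansive. His method has no projection step, and it requires a step satisfying Wolfe-type conditions for $\|F\|^2$ at every iteration. Such a step may fail to exist where $F$ is locally constant. In vector optimization, Lucambio Pérez and Prudente [13] showed that the pure DY method can fail under standard Wolfe steps.

This raises a question about the method of [1]: is its shift needed, and if so, how quickly may it be switched off? We have not found this question in the literature. To answer it, we allow weights $\gamma_k\ge0$ and define

$$r_0=1,\qquad r_{k+1}=\frac{r_k}{1+r_k}+\gamma_k. \tag{1.5}$$

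For each class of Lipschitz mappings below, we prove that the stated condition is necessary and sufficient for convergence on every solvable problem (1.3) from every starting point in $C$.

| Mappings | Weights allowed | Exact condition | $\gamma_k=(k+1)^{-a}$, $a\geq 0$ |
|---|---|---|---|
| monotone | positive | $\sum r_k^4=\infty$ | $a\le1/2$ |
| monotone | positive, nonincreasing | $\sum\gamma_k^2=\infty$ | $a\le1/2$ |
| strictly monotone | nonnegative | $\sum\gamma_k=\infty$ | $a\le1$ |
| cocoercive | nonnegative | none | every $a$ |

The objectives of the work are:

- To prove sufficiency without any upper bound on the directions.
- To prove necessity for every admissible choice of the other parameters.
- To show that (1.2) can be solved with no shift when $\|\mathcal A\|\le1$.

Section 2 states the algorithm, and Section 3 proves sufficiency. Section 4 contains the counterexamples and the application. Section 5 concludes.

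## 2. Motivation and algorithm

Let $P_C$ be the Euclidean projection onto $C$, so that $\|P_C(x)-y\|\le\|x-y\|$ for $y\in C$. Write $F_k=F(x_k)$. For a direction $d_k$ and a steplength $\vartheta_k$, put $s_k=\vartheta_kd_k$, $\psi_k=x_k+s_k$, and

$$\bar y_k=F(\psi_k)-F_k+\gamma_k\|F_{k+1}\|\frac{s_k}{\|s_k\|},\qquad\beta_k^{MDY}=\frac{\|F_{k+1}\|^2}{d_k^T\bar y_k}. \tag{2.1}$$

The direction of [1], whose two-branch form follows [14, 15], is

$$d_{k+1}=\begin{cases}-\lambda_{k+1}F_{k+1}+\beta_k^{NDY}d_k,&F_{k+1}^Td_k>0,\\-F_{k+1}+\beta_k^{MDY}d_k,&F_{k+1}^Td_k\le0,\end{cases} \tag{2.2}$$

where, for a parameter $t>0$,

$$\lambda_{k+1}=1+\frac{F_{k+1}^Td_k}{d_k^T\bar y_k},\qquad\beta_k^{NDY}=\left(1-(1+t)\frac{F_{k+1}^Ts_k}{d_k^T\bar y_k}\right)\beta_k^{MDY}.$$

For $\gamma_k=0$, the second branch is the DY formula with the secant taken between $x_k$ and $\psi_k$.

Monotonicity gives $d_k^T\bar y_k\ge\gamma_k\|F_{k+1}\|\|d_k\|$. Hence the denominator is positive if $\gamma_k>0$, and it is also positive if $F$ is strictly monotone. For cocoercive $F$, it vanishes only if $\gamma_k=0$ and $F(\psi_k)=F_k$.

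The second branch satisfies $\|d_{k+1}\|\le(1+1/\gamma_k)\|F_{k+1}\|$. Even with this bound, the usual convergence argument asks for $\sum\gamma_k^4=\infty$. We shall instead follow the angle between $d_k$ and $-F_k$ from one iteration to the next.

**Algorithm 1. Modified Dai-Yuan method with a variable shift**

**Input:** $x_0\in C$; $\beta,\delta\in(0,1)$; $\phi\in(0,2)$; $t>0$; weights $\gamma_k\ge0$.

**Initialization:** Stop if $F_0=0$. Otherwise set $k=0$ and $d_0=-F_0$.

1. Try $\vartheta=1,\beta,\beta^2,\dots$ in turn. If $F$ vanishes at $x_k+\vartheta d_k$, return that point when it lies in $C$, and reject it otherwise. Let $\vartheta_k$ be the first remaining value with
$$-F(x_k+\vartheta d_k)^Td_k\ge\delta\vartheta\|F(x_k+\vartheta d_k)\|\|d_k\|^2. \tag{2.3}$$
2. Set
$$x_{k+1}=P_C\left[x_k-\phi\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}F(\psi_k)\right].$$
Stop if $F_{k+1}=0$.
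3. If $d_k^T\bar y_k=0$, set $d_{k+1}=-F_{k+1}$. Otherwise use (2.2).
4. Increase $k$ by one and go to 1.

For constant $\gamma_k>0$, this is the algorithm of [1] with zero tolerance, completed by a rule for trial points at which $F$ vanishes.

**Lemma 2.1.** *If $F$ is continuous and monotone, then Algorithm 1 is well defined and $F_k^Td_k\le-\|F_k\|^2$.*

*Proof.* We use induction on $k$. If the inequality holds at $k$, continuity shows that Step 1 accepts every sufficiently small $\vartheta$. The inequality is clear for $d_0$, for a restart, and for the second branch of (2.2). In the first branch,

$$F_{k+1}^Td_{k+1}=-\|F_{k+1}\|^2-(1+t)\vartheta_k\frac{\|F_{k+1}\|^2(F_{k+1}^Td_k)^2}{(d_k^T\bar y_k)^2}\le-\|F_{k+1}\|^2.\qquad\square$$

## 3. Convergence results

Throughout this section we make two assumptions.

**Assumption A.** Problem (1.3) has a solution $\bar x$.

**Assumption B.** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

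Note that (1.4) implies Assumption B. We use the notation

$$u_k=\frac{d_k}{\|d_k\|},\quad\sigma_k=\|s_k\|,\quad G_k=F(\psi_k),\quad p_k=-u_k^TF_k,\quad q_k=-u_k^TG_k,\quad h_k=\frac{\phi\sigma_kq_k}{\|G_k\|}.$$

Then $p_k>0$ and $x_{k+1}=P_C[x_k-h_kG_k/\|G_k\|]$, so $\|x_{k+1}-x_k\|\le h_k$. The first lemma collects standard estimates for projection methods (cf. [1, 5]).

**Lemma 3.1.** *Every completed iteration satisfies*

$$\delta\sigma_k\|G_k\|\le q_k\le p_k,\qquad\sigma_k\le\frac1\delta,\qquad\phi\delta\sigma_k^2\le h_k\le\frac{\phi\sigma_kp_k}{\|G_k\|}, \tag{3.1}$$

$$\sigma_k\ge p_k\min\left\{1,\frac{\beta}{L+L/\beta+\delta\|F_k\|}\right\}, \tag{3.2}$$

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{2-\phi}{\phi}h_k^2-2h_k\frac{G_k^T(\psi_k-\bar x)}{\|G_k\|}. \tag{3.3}$$

*Moreover, $G_k^T(\psi_k-\bar x)\ge0$, and (3.3) is an equality if $C=\mathbb R^n$.*

*Proof.* Condition (2.3) reads $q_k\ge\delta\sigma_k\|G_k\|$. Monotonicity gives $q_k\le p_k$, and clearly $q_k\le\|G_k\|$. These facts yield (3.1).

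If $\vartheta_k=1$, then $\sigma_k=\|d_k\|\ge\|F_k\|\ge p_k$ by Lemma 2.1. Otherwise the length $\sigma'=\sigma_k/\beta\le1/(\beta\delta)$ was rejected, so $G'=F(x_k+\sigma'u_k)$ satisfies $-u_k^TG'\le\delta\sigma'\|G'\|$. Hence

$$p_k\le L\sigma'+\delta\sigma'(\|F_k\|+L\sigma')\le\sigma'(L+L/\beta+\delta\|F_k\|),$$

which proves (3.2).

For (3.3), expand $\|x_k-h_kG_k/\|G_k\|-\bar x\|^2$ and use $G_k^T(x_k-\psi_k)/\|G_k\|=h_k/\phi$. The sign of $G_k^T(\psi_k-\bar x)$ follows from monotonicity. $\square$

Next, set

$$e_k=u_k^T\bar y_k=p_k-q_k+\gamma_k\|F_{k+1}\|,$$

$$w_k=e_k-u_k^TF_{k+1}=p_k+\gamma_k\|F_{k+1}\|+u_k^T(G_k-F_{k+1}).$$

**Lemma 3.2.** *Suppose that $F_{k+1}\ne0$, $e_k>0$ and $F_{k+1}^Td_k\le0$. Put $\varepsilon_k=e_k/\|F_{k+1}\|$. Then $d_{k+1}$ is a positive multiple of $u_k-\varepsilon_kF_{k+1}/\|F_{k+1}\|$, and it makes an angle of at most $\varepsilon_k$ with $d_k$. Moreover, $w_k>0$ and*

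$$\frac1{p_{k+1}^2}\le\frac1{w_k^2}+\frac1{\|F_{k+1}\|^2}. \tag{3.4}$$

*Proof.* By (2.2), $d_{k+1}=-F_{k+1}+\|F_{k+1}\|^2u_k/e_k$, which is the first claim. Let $c=-u_k^TF_{k+1}/\|F_{k+1}\|\in[0,1]$. The angle between $d_k$ and $d_{k+1}$ has tangent $\varepsilon_k\sqrt{1-c^2}/(1+c\varepsilon_k)\le\varepsilon_k$. Also,

$$w_k=\|F_{k+1}\|(c+\varepsilon_k),\qquad p_{k+1}=\frac{w_k}{\sqrt{1+2c\varepsilon_k+\varepsilon_k^2}}.$$

Now (3.4) follows from $1+2c\varepsilon_k+\varepsilon_k^2\le1+(c+\varepsilon_k)^2$. $\square$

If $x_{k+1}=\psi_k$ and $\gamma_k=0$, then $w_k=p_k$, and (3.4) is the recursion of Dai and Yuan [4]. The next lemma measures the error caused by moving to $x_{k+1}$ instead of $\psi_k$. Cocoercivity reduces that error by the factor $h_k/(4\sigma_k)$.

**Lemma 3.3.** *We have $u_k^T(G_k-F_{k+1})\ge-Lh_k$. If (1.4) holds, then*

$$u_k^T(G_k-F_{k+1})\ge-\frac{Lh_k^2}{4\sigma_k}.$$

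*Proof.* The first bound follows from $u_k^T(G_k-F_k)\ge0$ and $\|F_{k+1}-F_k\|\le Lh_k$.

For the second, put $\Delta=G_k-F_{k+1}$ and apply (1.4) to $\psi_k$ and $x_{k+1}$. Since $\psi_k-x_{k+1}=\sigma_ku_k-(x_{k+1}-x_k)$, we obtain

$$\sigma_ku_k^T\Delta\ge\frac{\|\Delta\|^2}{L}-h_k\|\Delta\|\ge-\frac{Lh_k^2}4.\qquad\square$$

Two lemmas on real sequences are also needed.

**Lemma 3.4.** *Let $M>0$, and let $f_k\ge0$ satisfy $\sum f_k^2<\infty$. There is a finite function $\Theta$, with $\Theta(N)=o(N^2)$ as $N\to\infty$, that has the following property. If $N\ge M$ and $\zeta_0,\dots,\zeta_l\in[0,M]$ satisfy*

$$\zeta_{k+1}\le\zeta_k-\zeta_k^2/N+f_k\qquad(k<l),$$

*then $\sum_{k\le l}\zeta_k^4\le\Theta(N)$.*

*Proof.* Put $\zeta_k'=\zeta_k-\zeta_k^2/N\in[0,\zeta_k]$. Then $(\zeta_k')^3\le\zeta_k^3-\zeta_k^4/N$ and $\zeta_{k+1}^3\le(\zeta_k')^3+3f_k\zeta_{k+1}^2$. Therefore

$$\zeta_k^4/N\le\zeta_k^3-\zeta_{k+1}^3+3f_k\zeta_{k+1}^2.$$

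Sum over $k<l$ and add $\zeta_l^4/N\le\zeta_l^3$. With $S=\sum_{k\le l}\zeta_k^4$, the Cauchy-Schwarz inequality gives, for every $j$,

$$\frac SN\le M^3+3M^2\sum_{k<j}f_k+3\Big(S\sum_{k\ge j}f_k^2\Big)^{1/2}.$$

Consequently,

$$S\le\Theta(N):=\inf_j\Big\{2N\Big(M^3+3M^2\sum_{k<j}f_k\Big)+9N^2\sum_{k\ge j}f_k^2\Big\}.$$

Since the tails of $\sum f_k^2$ tend to zero, $\Theta(N)=o(N^2)$. $\square$

**Lemma 3.5.** *If $\sum\gamma_k^2<\infty$, then $\sum r_k^4<\infty$. The converse holds if $\{\gamma_k\}$ is nonincreasing.*

*Proof.* Suppose that $\sum\gamma_k^2<\infty$. Then $r_k\le M:=1+\sup\gamma_k$, and $r_{k+1}\le r_k-r_k^2/(1+M)+\gamma_k$. Lemma 3.4 gives the first claim.

For the converse, put $\rho_k=\min\{1,\sqrt{\gamma_k}\}$. We have $r_0\ge\rho_0$. If $r_k\ge\rho_k$, then

$$r_{k+1}\ge\frac{\rho_k}{1+\rho_k}+\rho_k^2\ge\rho_k\ge\rho_{k+1}.$$

Thus $r_k^4\ge\min\{1,\gamma_k^2\}$ for all $k$. $\square$

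**Theorem 3.6.** *Let Assumptions A and B hold, together with one of the following conditions:*

*(a) $\sum r_k^4=\infty$, which holds in particular if $\{\gamma_k\}$ is nonincreasing and $\sum\gamma_k^2=\infty$;*

*(b) $F$ is strictly monotone and $\sum\gamma_k=\infty$;*

*(c) $F$ is cocoercive.*

*Then Algorithm 1 either stops at a solution of (1.3) or generates a sequence that converges to one.*

*Proof.* Suppose that the run is infinite. By (3.3), $\{x_k\}$ is bounded and $\sum h_k^2<\infty$. If $\liminf\|F_k\|=0$, some cluster point solves (1.3). Applying (3.3) to that solution shows that the whole sequence converges to it. We therefore assume that $m=\inf_k\|F_k\|>0$ and seek a contradiction. Below, $k$ is large and $K$ denotes positive constants independent of $k$.

By (3.1) and (3.2), $\sigma_k\to0$ and $p_k\le K\sigma_k\to0$. Hence $\|G_k\|\ge m/2$, and (3.1) gives

$$p_k^2/K\le h_k\le Kp_k^2,\qquad h_k^2/\sigma_k\le Kp_k^3. \tag{3.5}$$

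It follows that $u_k^TF_{k+1}\le-p_k+Lh_k<0$. A restart would give $p_{k+1}\ge m$, so $e_k>0$. Thus Lemma 3.2 applies for all large $k$.

Put $v_k=(p_k^{-2}-m^{-2})^{-1/2}$. Then $v_k\to0$ and $v_k-Kv_k^3\le p_k\le v_k$. By (3.4), $v_{k+1}\ge w_k$. Lemma 3.3 and (3.5) now yield

$$v_{k+1}\ge v_k-Kv_k^2+m\gamma_k, \tag{3.6}$$

and, for cocoercive $F$,

$$v_{k+1}\ge v_k-Kv_k^3. \tag{3.7}$$

Also, $\sum v_k^4<\infty$ by (3.5).

**Case (a).** With $K$ as in (3.6), put $\zeta_k=\max\{2K,1/m\}\,v_k$. For $k$ at least some $k_0$, we have $\zeta_k\le1$ and

$$\zeta_{k+1}\ge\zeta_k-\frac{\zeta_k^2}2+\gamma_k\ge\frac{\zeta_k}{1+\zeta_k}+\gamma_k.$$

Choose $\Lambda\ge1$ with $\Lambda\zeta_{k_0}\ge r_{k_0}$. Then $\Lambda\zeta_{k+1}\ge\Lambda\zeta_k/(1+\Lambda\zeta_k)+\gamma_k$, so $\Lambda\zeta_k\ge r_k$ for $k\ge k_0$ by induction. Hence $\sum r_k^4<\infty$, a contradiction. The particular case follows from Lemma 3.5.

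**Cases (b) and (c).** We claim that $\liminf G_k^T(\psi_k-\bar x)>0$. Otherwise the bounded sequence $\{\psi_k\}$ has a cluster point $x^*$ with $F(x^*)\ne0$ and $F(x^*)^T(x^*-\bar x)=0$. Both strict monotonicity and cocoercivity exclude this. Since $\{G_k\}$ is bounded, (3.3) gives $\sum h_k<\infty$. By (3.5),

$$\sum v_k^2<\infty. \tag{3.8}$$

In case (b), summing (3.6) and using (3.8) gives $\sum\gamma_k<\infty$, a contradiction.

In case (c), once $Kv_k^2\le1/4$, inequality (3.7) gives

$$v_{k+1}^{-2}\le v_k^{-2}(1-Kv_k^2)^{-2}\le v_k^{-2}+4K.$$

Thus $v_k^{-2}=O(k)$, which contradicts (3.8). $\square$

**Remark 3.7.** The first branch of (2.2) entered the proof only through Lemma 2.1, so it may be replaced by a restart. In particular, the unshifted DY formula converges for every solvable cocoercive problem if it is restarted whenever its denominator vanishes or $F_{k+1}^Td_k>0$. The mapping need not be a gradient, and $L$ need not be known.

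## 4. Counterexamples and sparse signal recovery

We now show that the conditions on the weights in Theorem 3.6(a) and (b) are necessary. The parameters $\beta,\delta,\phi,t$ are arbitrary admissible values. Both examples start from the prescribed direction $d_0=-F_0$ and use only the second branch of (2.2). In both, the direction lags behind the turning residual until the two are almost orthogonal. This resembles the jamming that Powell [16] described for the Fletcher-Reeves method.

### 4.1. Monotone mappings

**Theorem 4.1.** *Let $\gamma_k>0$ for all $k$, and suppose that $\sum r_k^4<\infty$, which holds in particular if $\sum\gamma_k^2<\infty$. Take $C=\mathbb R^2$ and $F(\xi,\eta)=(\eta,-\xi)$. Then, for every $x_0$ of sufficiently large norm, Algorithm 1 does not stop and $\|F_k\|\ge\|x_0\|/2$ for all $k$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $F(x)=-ix$, $L=1$ and $\bar x=0$. Put $R=|x_0|$. Constants $K$ depend only on $\beta,\delta,\phi$. We prove by induction that, for large $R$,

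$$R/2\le|x_k|\le R,\qquad u_k=e^{i\omega_k}x_k/|x_k|,\qquad0<\omega_k\le\pi/2. \tag{4.1}$$

This holds for $k=0$ with $\omega_0=\pi/2$. Assume that it holds up to $k$.

Every trial point has modulus at least $|x_k|$, so Step 1 does not stop the run. Also, $|x_k|\le|\psi_k|\le2R$. Since $F$ is linear and skew, $p_k=q_k=|x_k|\sin\omega_k$. For large $R$, (3.1) and (3.2) give

$$\frac{\beta\sin\omega_k}{4\delta}\le\sigma_k\le\frac{\sin\omega_k}\delta,\qquad\text{and hence}\qquad\frac{\omega_k^2}K\le h_k\le K\omega_k^2.$$

The angle $\chi_k=\arg(\psi_k/x_k)$ lies in $[0,2/(\delta R)]$, and

$$x_{k+1}/x_k=1+i(h_k/|x_k|)e^{i\chi_k}.$$

For large $R$, the angle $a_k=\arg(x_{k+1}/x_k)$ therefore satisfies

$$\frac{\omega_k^2}{KR}\le a_k\le\frac{K\omega_k^2}R<\omega_k.$$

The angle from $x_{k+1}$ to $u_k$ is $\omega_k-a_k\in(0,\pi/2)$. Thus $F_{k+1}^Td_k<0$, and Lemma 3.2 applies with $\varepsilon_k=\gamma_k$. The new direction lies between $u_k$ and $ix_{k+1}$. Hence $0<\omega_{k+1}\le\pi/2$ and

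$$\omega_{k+1}\le\omega_k-\omega_k^2/N+\gamma_k,\qquad N=KR.$$

The same inequality holds at all earlier indices. By (1.5), $\gamma_j\le r_{j+1}-r_j+r_j^2$. So the numbers $\zeta_j=\max\{\omega_j-r_j,0\}\in[0,\pi/2]$ satisfy

$$\zeta_{j+1}\le\zeta_j-\zeta_j^2/N+r_j^2\qquad(j\le k).$$

Apply Lemma 3.4 with $M=\pi/2$ and $f_j=r_j^2$. It gives

$$\sum_{j\le k}\omega_j^4\le8\Theta(N)+8\sum_{j=0}^\infty r_j^4=o(R^2),$$

uniformly in $k$. Finally, (3.3) is an equality and $G_j^T\psi_j=0$, so

$$|x_{k+1}|^2=R^2-\frac{2-\phi}\phi\sum_{j\le k}h_j^2\ge R^2-o(R^2).$$

For $R$ above a threshold independent of $k$, this proves (4.1) at $k+1$. $\square$

### 4.2. Strictly monotone mappings

Strict monotonicity turns the direction toward $-F_{k+1}$ even when $\gamma_k=0$. The next example lets this effect fade near one point of $C$, which the iterates are then unable to pass.

**Theorem 4.2.** *Let $\gamma_k\ge0$ and $\sum\gamma_k<\infty$. There exist a strictly monotone Lipschitz mapping $F:\mathbb R^2\to\mathbb R^2$ with its zero in $C=\mathbb R\times\{0\}$, and a point $x_0\in C$, for which Algorithm 1 does not stop and $\|F_k\|\ge1$ for all $k$.*

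*Proof.* **Step 1: the mapping.** The numbers $T_k=\sum_{j\ge k}(\gamma_j+2^{-j})$ decrease strictly to zero. Choose a continuous nondecreasing function $\mu$ on $[0,\infty)$, positive on $(0,\infty)$, such that

$$\mu(s)\le\frac1{100},\qquad\mu(7s)\le\frac{\phi s}{6400},\qquad\mu(28T_k)\le2^{-k}\quad(k\ge0). \tag{4.2}$$

For instance, take the minimum of $1/100$, $\phi s/45000$, and the piecewise linear function through the points $(28T_k,2^{-k})$, continued as a constant beyond $28T_0$. Define

$$g(s)=\int_0^s\mu(|s'|)\,ds',\qquad H_0(\xi,\eta)=\big(1-\eta+g(\xi+2),\ \xi+g(\eta)\big).$$

As $g$ is strictly increasing and Lipschitz, $H_0$ is strictly monotone and Lipschitz. Put $\bar z=(-4,0)$, $\nu=H_0(\bar z)=(1-g(2),-4)$, and

$$H(z)=H_0(z)-\max\{0,\,1-\nu^T(z-\bar z)\}\,\nu.$$

The added term is monotone and Lipschitz, and $H(\bar z)=0$. On the rectangle $Q=[-2.1,2.1]\times[-0.1,0.1]$,

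$$\nu^T(z-\bar z)\ge0.98\cdot1.9-0.4>1.$$

So $H=H_0$ on $Q$, where it is $2$-Lipschitz.

Choose $k_0\ge1$ with $T_{k_0}\le0.1$. Then choose $R$ so large that $\kappa=1/(\delta R)$ satisfies $\kappa\le1/100$ and $4\kappa k_0\le0.1$. Take $F(x)=H(x/R)$ and $x_0=(2R,0)$.

**Step 2: the angles.** For $|\xi|\le2.1$, the argument of $H(\xi,0)$ is

$$\alpha(\xi)=\arctan\frac{\xi}{1+g(\xi+2)}.$$

Differentiating and using $0\le g'\le1/100$ gives $1/6\le\alpha'\le2$. Write $x_k=(R\xi_k,0)$ and $D_k=\alpha(\xi_k)-\alpha(-2)$. Then

$$\pi>D_0\ge\arctan(2/1.04)+\arctan2>\pi/2+0.6.$$

We prove by induction that $-2<\xi_k\le2$, that

$$\arg(-u_k)=\alpha(\xi_k)+\pi/2-\omega_k\quad\text{with }0<\omega_k\le\pi/2,$$

and that $Z_k:=D_k-\omega_k>0$. These statements hold for $k=0$ with $\omega_0=\pi/2$. They imply $\|F_k\|\ge1$, so they prove the theorem. Note that

$$\arg(-u_k)=\alpha(-2)+\pi/2+Z_k. \tag{4.3}$$

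**Step 3: one iteration.** Assume the statements up to $k$. Then $\arg(-u_k)\in(0,\pi)$, so no trial point lies in $C$, and Step 1 of the algorithm does not stop the run.

Put $\hat\sigma=\sigma_k/R$. By (3.1), $\hat\sigma\le\kappa$. Hence $\psi_k/R\in Q$ and $\|G_k-F_k\|\le0.02$. Since $1\le\|F_k\|\le2.3$, we have $\|F_k\|/2\le\|G_k\|\le3$. The first component $G_k^{(1)}$ is at least $1/2$. From $p_k=\|F_k\|\sin\omega_k$ and (3.1), we get $\hat\sigma\le2\kappa\omega_k$.

The skew part of $H_0$ contributes nothing to $p_k-q_k=u_k^T(G_k-F_k)$. Since $\xi_k+2\le6D_k$ and $\hat\sigma\le\omega_k<D_k$,

$$p_k-q_k\le\hat\sigma\,\mu(\xi_k+2+\hat\sigma)\le\hat\sigma\,\mu(7D_k). \tag{4.4}$$

In particular, $q_k\ge2\omega_k/\pi-\hat\sigma/100\ge\omega_k/\pi$. Therefore

$$\xi_k-\xi_{k+1}=\frac{\phi\hat\sigma q_kG_k^{(1)}}{\|G_k\|^2}\in\left[\frac{\phi\hat\sigma\omega_k}{18\pi},\ 2\hat\sigma\right].$$

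By the bounds on $\alpha'$, the number $a_k=D_k-D_{k+1}$ satisfies

$$\frac{\phi\hat\sigma\omega_k}{400}\le a_k\le4\hat\sigma<\omega_k. \tag{4.5}$$

It follows that $D_{k+1}>Z_k>0$. So $-2<\xi_{k+1}\le2$ and $\|F_{k+1}\|\ge1$.

The angle between $-u_k$ and $F_{k+1}$ is $\pi/2-\omega_k+a_k<\pi/2$, and $e_k>0$ by strict monotonicity. Thus Lemma 3.2 applies. It shows that $\arg(-u_{k+1})$ lies between $\alpha(\xi_{k+1})$ and $\arg(-u_k)$, so $0<\omega_{k+1}\le\pi/2$. Its angle bound, together with (4.3) and (4.4), gives

$$Z_{k+1}\ge Z_k-\gamma_k-\hat\sigma\,\mu(7D_k). \tag{4.6}$$

**Step 4: $Z_{k+1}$ is positive.** If $k+1\le k_0$, then (4.5) gives

$$Z_{k+1}\ge D_{k+1}-\pi/2\ge0.6-4\kappa k_0\ge1/2.$$

As $1/2>\pi/8+0.1$, the inequality

$$Z_k\ge D_k/8+T_k \tag{4.7}$$

holds at $k=k_0$. We show that it passes from $k\ge k_0$ to $k+1$. Recall that $D_{k+1}\le D_k$ and $T_k-T_{k+1}=\gamma_k+2^{-k}$.

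*Case 1: $D_k\le4T_k$.* By (4.2), the last term of (4.6) has size at most $2^{-k}$. Hence $Z_{k+1}\ge D_k/8+T_{k+1}$.

*Case 2: $D_k>4T_k$ and $\omega_k\ge D_k/2$.* By (4.2) and (4.5), that term has size at most $\phi\hat\sigma\omega_k/3200\le a_k/8$. Hence $Z_{k+1}\ge D_{k+1}/8+T_{k+1}$.

*Case 3: $D_k>4T_k$ and $\omega_k<D_k/2$.* Here $Z_k>D_k/2>D_k/4+T_k$, and that term has size at most $D_k/8$. Hence $Z_{k+1}\ge D_k/8+T_{k+1}$.

In each case (4.7) holds at $k+1$. So $Z_{k+1}>0$, and the induction is complete. $\square$

Theorems 3.6, 4.1 and 4.2, together with Lemma 3.5, prove every entry of the table in Section 1.

### 4.3. Sparse signal recovery

**Corollary 4.3.** *Suppose that the spectral norm of $\mathcal A$ is at most one. Apply Algorithm 1 to (1.2) with $C=\mathbb R^{2n}_+$ and any weights $\gamma_k\ge0$, for example $\gamma_k\equiv0$. Then it stops at, or converges to, a point $(z',z'')$ such that $z'-z''$ solves (1.1).*

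*Proof.* Problem (1.1) has a minimizer, so (1.2) has a solution. The mapping in (1.2) is $F=I-T$, where $T(z)=P_C[(I-B)z-\Omega]$. The eigenvalues of $B$ lie in $[0,2\|\mathcal A\|^2]\subseteq[0,2]$, so $T$ is nonexpansive. Expanding

$$\|(x-y)-(F(x)-F(y))\|^2\le\|x-y\|^2$$

gives (1.4) with $L=2$. Theorem 3.6(c) applies. $\square$

**Remark 4.4.** The norm condition holds when $\mathcal A$ has orthonormal rows. It can always be arranged by dividing $\mathcal A$ and $b$ by a number $c\ge\|\mathcal A\|$ and $\tau$ by $c^2$, which leaves the minimizers of (1.1) unchanged.

Without some normalization, the mapping in (1.2) need not even be monotone. For $n=1$ and $\mathcal A=3$, its Jacobian at $(0,s)$ for large $s$ is $\left(\begin{smallmatrix}9&-9\\0&1\end{smallmatrix}\right)$. The quadratic form of this matrix equals $-5$ at $(1,2)$.

## 5. Conclusions

The amount of regularization needed by the modified Dai-Yuan algorithm has been determined for three classes of solvable Lipschitz equations. Over monotone mappings, positive nonincreasing weights guarantee convergence exactly when they are not square summable. Over strictly monotone mappings, nonnegative weights guarantee convergence exactly when they are not summable. Over cocoercive mappings, which include the normalized sparse recovery equation, the shift can be removed.

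The results concern convergence only, and no claim is made about rates or numerical performance. The strictly monotone counterexample uses a constraint. Whether the condition $\sum\gamma_k=\infty$ remains necessary for that class when $C=\mathbb R^n$ is not settled here.

## References

1. K. Ahmed, M. Y. Waziri, M. A. Saleh, A. Z. Almaymuni, A. S. Halilu, M. A. Mohamed, et al., Sparse signal recovery through a modified Dai-Yuan algorithm, *AIMS Math.*, **10** (2025), 19675–19692.
2. M. A. T. Figueiredo, R. D. Nowak, S. J. Wright, Gradient projection for sparse reconstruction: application to compressed sensing and other inverse problems, *IEEE J. Sel. Top. Signal Process.*, **1** (2007), 586–597.
3. Y. H. Xiao, Q. Y. Wang, Q. J. Hu, Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing, *Nonlinear Anal.*, **74** (2011), 3570–3577.
4. Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.
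5. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods*, Springer, 1999, 355–369.
6. J. K. Liu, S. J. Li, Spectral DY-type projection method for nonlinear monotone systems of equations, *J. Comput. Math.*, **33** (2015), 341–355.
7. J. K. Liu, Y. M. Feng, A derivative-free iterative method for nonlinear monotone equations with convex constraints, *Numer. Algorithms*, **82** (2019), 245–262.
8. D. H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *J. Comput. Appl. Math.*, **129** (2001), 15–35.
9. L. Zhang, W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, *J. Comput. Appl. Math.*, **196** (2006), 478–484.
10. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, 2024, arXiv:2403.14924.
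11. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, 2026, arXiv:2605.15570.
12. H. Iiduka, Line search fixed point algorithms based on nonlinear conjugate gradient directions: application to constrained smooth convex optimization, 2015, arXiv:1509.05605.
13. L. R. Lucambio Pérez, L. F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, 2026, arXiv:2611.37617.
14. X. L. Dong, H. W. Liu, Y. B. He, X. M. Yang, A modified Hestenes-Stiefel conjugate gradient method with sufficient descent and conjugacy condition, *J. Comput. Appl. Math.*, **281** (2015), 239–249.
15. Z. Aminifard, S. Babaie-Kafaki, A modified descent Polak-Ribière-Polyak conjugate gradient method with global convergence property for nonconvex functions, *Calcolo*, **56** (2019), 16.
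16. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
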